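# Exact Generation on Finite Rooted Trees: Rates from Galois Conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finite variable length codes that turn a known memoryless source into a memoryless target with zero informational divergence are studied. For a source with algebraic probabilities and a target that admits one such code, the least average and the least peak number of input letters per output letter are determined. The average is set by entropy and by divergences to Galois conjugates, and it can exceed the entropy converse by any factor. The peak involves all absolute values of the number field of the source. For algebraic sources, the targets of finite-state generators are characterized and obey the same average formula. With one counter, the entropy converse becomes tight for every target with probabilities in that field.

## I. Introduction

The majority vote of three coin flips is a finite tree that turns one discrete memoryless source (DMS) into another. For example, it turns $p$ into $q$, where

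$$p=\left(\tfrac12+\tfrac{\sqrt2}{4},\ \tfrac12-\tfrac{\sqrt2}{4}\right),\qquad q=\left(\tfrac12+\tfrac{5\sqrt2}{16},\ \tfrac12-\tfrac{5\sqrt2}{16}\right).\tag{1}$$

Böcherer and Amjad [1] use chain rules on finite trees to bound the rate of codes that mimic a target DMS. At zero divergence, they recover the entropy converse [3], [4], which asks for $\mathbb H(q)/\mathbb H(p)\approx0.532$ flips per output letter in (1). Infinite trees approach this ratio [4], and so do their truncations at small positive divergence. Since the trees of [1] are finite, two questions remain.

1. Which rates do finite trees achieve at zero divergence?
2. What kind of memory does a device need to do better?

We answer both for algebraic sources. In (1), the optimal rate of finite trees is approximately $1.976$. Finite-state devices do no better, but one counter reduces the rate to $0.532$. The obstacle is that a finite code that is exact for $\sqrt2$ must also be exact for $-\sqrt2$. The Leaf Divergence Lemma of [1] turns this fact into a converse.

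Algebraic conjugates are a known obstruction for Bernoulli measures on Cantor space [5], and bounded-time simulation of dice with biased coins is studied in [6]. These works do not determine rates for streams. Kozen and Soloviev [7] approach the entropy converse with finitely many states from uniform sources to rational targets, and from arbitrary sources to uniform targets. For fair input bits, Draper and Saad [8] bound the memory needed to come close to it. We show that for other pairs no finite memory comes close, and we find the rate that takes its place.

Sec. II defines exact codes. Sec. III derives the converses, and Sec. IV shows that they are tight. Sec. V treats devices with memory. For non-algebraic sources we prove converses only; their optimal rates remain open.

## II. Exact Codes on Rooted Trees

### A. Notation

The source $p$ on $\mathcal X$ and the target $q$ on $\mathcal Z$ have full support on finite alphabets with at least two letters. Logarithms are to base 2. A word $s$ has length $\ell(s)$, vector of letter counts $n(s)$, type $n(s)/\ell(s)$, and probability $p(s)=\prod_ip(s_i)$. For a set $E$ of words, $p(E)=\sum_{s\in E}p(s)$.

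For a nonnegative vector $t$, we write $|t|=\sum_xt_x$ and $\mathbb H(t)=\sum_xt_x\log(|t|/t_x)$. This function is homogeneous and superadditive. Superadditivity is strict for vectors that are not proportional.

### B. Codes and Rates

As in [1], a code consists of a dictionary $\mathcal D$, a codebook $\mathcal C$, and a mapping $f\colon\mathcal D\to\mathcal C$. Both sets are the leaves of finite complete trees, and codewords are nonempty. Parsing the source gives $D\sim p^{\mathcal D}$ and $Y=f(D)$. The code is *exact* if $\mathbb D(P_Y\Vert q^{\mathcal C})=0$, i.e.,

$$p(f^{-1}(y))=q(y),\qquad y\in\mathcal C.\tag{2}$$

Its *average rate* is $\mathbb E[\ell(D)]/\mathbb E[\ell(Y)]$, and its *peak rate* is $\max_{d\in\mathcal D}\ell(d)/\mathbb E[\ell(Y)]$. Dictionary words can be extended to a common length. The infimum of peak rates is therefore the optimal rate of exact fixed-to-variable length codes, whose approximate version is treated in [9].

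We call $q$ *tree-generable* if an exact code exists. Keeping only the first output letter shows that this holds if and only if some mapping $\phi\colon\mathcal X^{c_0}\to\mathcal Z$ has output distribution $q$.

### C. Chain Rules

Consider a random leaf $W$ with node probabilities $Q(s)$ and branching distributions $P_s$. The chain rules of [1], [2] give $\mathbb H(W)=\sum_sQ(s)\mathbb H(P_s)$ and $\mathbb E[n(W)]=\sum_sQ(s)P_s$. Hence

$$\mathbb H(W)\le\mathbb H(\mathbb E[n(W)]).\tag{3}$$

For $D\sim p^{\mathcal D}$, they give

$$\mathbb E[n(D)]=\mathbb E[\ell(D)]\,p,\qquad \mathbb H(D)=\mathbb E[\ell(D)]\,\mathbb H(p),\qquad \mathbb D(p^{\mathcal D}\Vert p'^{\mathcal D})=\mathbb E[\ell(D)]\,\mathbb D(p\Vert p').\tag{4}$$

The last identity is the Leaf Divergence Lemma.

## III. Converses

### A. Conjugate Sources

Let $A=\mathbb Z[p]$ and $K=\mathbb Q(p)$ be the ring and the field generated by the entries of $p$. Let $\Sigma$ be the set of ring homomorphisms $\sigma\colon A\to\mathbb R$ with $\sigma p(x)>0$ for all $x$. Each $\sigma p$ is a distribution, which we call a *conjugate* of $p$. The inclusion $\iota$ belongs to $\Sigma$. If $p$ has algebraic entries, then $\Sigma$ is a finite set of real embeddings of the number field $K$.

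**Proposition 1 (Average Rate Converse).** *For any source, every exact code has average rate at least*

$$R_\iota:=\max\left\{\frac{\mathbb H(q)}{\mathbb H(p)},\ \sup_{\sigma\in\Sigma\setminus\{\iota\}}\frac{\mathbb D(q\Vert\sigma q)}{\mathbb D(p\Vert\sigma p)}\right\}.\tag{5}$$

*Proof:* The first term is the entropy converse. Since $\phi$ exists, $q$ has entries in $A$ and $\sigma q$ is a distribution with full support. Applying $\sigma$ to (2) shows that the same code is exact from $\sigma p$ to $\sigma q$. Thus

$$\mathbb E[\ell(D)]\,\mathbb D(p\Vert\sigma p)\overset{(a)}=\mathbb D(p^{\mathcal D}\Vert(\sigma p)^{\mathcal D})\overset{(b)}\ge\mathbb D(q^{\mathcal C}\Vert(\sigma q)^{\mathcal C})\overset{(c)}=\mathbb E[\ell(Y)]\,\mathbb D(q\Vert\sigma q),$$

where (a) and (c) use (4), and (b) is data processing. ∎

The inequality has the form of Wald's bound for sequential tests [10]. Here the source is known, and the alternative hypothesis is supplied by arithmetic.

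### B. Local Rates

Let $p$ be algebraic and $q$ tree-generable. A *place* $v$ of $K$ is either archimedean, with $|a|_v=|\tau a|$ for an embedding $\tau\colon K\to\mathbb C$, or $\mathfrak p$-adic for a prime ideal $\mathfrak p$ of the ring of integers $O$. We regard $\Sigma$ as a set of archimedean places. For $t\in\mathbb R_{\ge0}^{\mathcal X}$ and $\kappa\ge0$, define

$$L_v(t,\kappa)=\sum_xt_x\log|p(x)|_v+\kappa\cdot 1\{v\text{ archimedean}\},\qquad\Phi_v=\sum_zq(z)\log|q(z)|_v.$$

The pair $(t,\kappa)$ is *admissible* if

$$\mathbb H(q)+\kappa\le\mathbb H(t),\tag{6}$$

$$L_\sigma(t,\kappa)\le\Phi_\sigma\quad\text{for all }\sigma\in\Sigma.\tag{7}$$

The *local rates* and their maximum are

$$R_v=\min\{|t|:(t,\kappa)\text{ admissible},\ L_v(t,\kappa)\ge\Phi_v\},\qquad \hat R=\max_vR_v.\tag{8}$$

The proof of Prop. 2 shows that the feasible set is nonempty. It is closed and (6) bounds $\kappa$, so the minimum exists. If $\sigma\in\Sigma$ and $L_\sigma(t,\kappa)=\Phi_\sigma$, then

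$$\mathbb H(t)-\kappa-\mathbb H(q)=\mathbb D(q\Vert\sigma q)-|t|\,\mathbb D\!\left(\tfrac{t}{|t|}\Big\Vert\sigma p\right).\tag{9}$$

For $v=\iota$, this forces $t=Rp$ and $\kappa=R\,\mathbb H(p)-\mathbb H(q)\ge0$. Condition (7) then reads $R\,\mathbb D(p\Vert\sigma p)\ge\mathbb D(q\Vert\sigma q)$. Thus (5) is exactly the local rate at $\iota$.

Let $S$ be the finite set of places that are archimedean or have $|p(x)|_v\ne1$ for some $x$. Outside $S$ we have $L_v=0\ge\Phi_v$, and hence $R_v\le R_\iota$. So only places in $S$ matter for $\hat R$.

**Proposition 2 (Peak Rate Converse).** *For an algebraic source, every exact code has peak rate at least $\hat R$.*

*Proof:* Fix $v$. Given $Y=y$, choose $W\in f^{-1}(y)$ as follows. If $v$ is archimedean, choose $d$ with probability proportional to $|p(d)|_v$. Otherwise, choose a fixed $d$ that maximizes $|p(d)|_v$. Put $\bar\ell=\mathbb E[\ell(Y)]$, $t=\mathbb E[n(W)]/\bar\ell$, and $\kappa=\mathbb H(W|Y)/\bar\ell$. Then

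$$\begin{aligned}
\bar\ell\,(\mathbb H(q)+\kappa)&=\mathbb H(W)\overset{(a)}\le\bar\ell\,\mathbb H(t),\\
\bar\ell\,L_\sigma(t,\kappa)&=\mathbb E[\log\sigma p(W)]+\mathbb H(W|Y)\overset{(b)}\le\mathbb E[\log\sigma q(Y)]=\bar\ell\,\Phi_\sigma,\\
\bar\ell\,L_v(t,\kappa)&\overset{(c)}\ge\mathbb E[\log|q(Y)|_v]=\bar\ell\,\Phi_v.
\end{aligned}$$

Step (a) is (3), and (b) is Jensen's inequality with (2). In (c), the left-hand side is the mean of $\log\sum_{d\in f^{-1}(Y)}|p(d)|_v$ in the archimedean case and of $\log\max_{d\in f^{-1}(Y)}|p(d)|_v$ otherwise, so (c) is the triangle or ultrametric inequality. Hence $R_v\le|t|$, and $|t|$ is at most the peak rate. ∎

## IV. Optimal Rates

### A. Expansions with Positive Digits

Typical words approximate each $q(y)$ well. The difficulty is to remove the remaining error exactly with finitely many short words. We use a radix expansion with several bases. Let $A_+$ be the set of finite nonempty sums of word probabilities $p(s)$, with repetitions allowed.

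**Proposition 3.** *Let $p$ be algebraic, let $U\subset A_+$ be finite, and put $B_v=\max_{u\in U}|u|_v$. Suppose that some $u_0\in U$ has $\sigma u_0\le B_\sigma/2$ for all $\sigma\in\Sigma$. Then there are constants $c,C>0$ and a finite set $\Gamma\subset A_+$ with the following property. If $N\ge c$ and $a\in A$ satisfy*

$$|a|_v\le B_v^N\quad(v\notin\Sigma),\qquad CB_\sigma^N\le\sigma a\le3CB_\sigma^N\quad(\sigma\in\Sigma),\tag{10}$$

*then $a$ is a sum of at most $|U|(N+2)$ terms $\gamma w$, where $\gamma\in\Gamma$ and $w$ is a product of between $N-c$ and $N$ elements of $U$.*

*Proof:* See Appendix A. ∎

### B. Achievability

**Proposition 4 (Optimal Rates).** *Let $p$ be algebraic and $q$ tree-generable. For every $\epsilon>0$, there is an exact code with average rate at most $R_\iota+\epsilon$ and peak rate at most $\hat R+\epsilon$.*

*Proof:* See Appendix B. ∎

Both converses are therefore tight, and one sequence of codes approaches both.

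In example (1), the only other conjugate $\sigma$ swaps the two letters, and (5) gives

$$R_\iota=\frac54\cdot\frac{\log[q(0)/q(1)]}{\log[p(0)/p(1)]}\approx1.976.$$

The minimizer for $\iota$ is feasible for $\sigma$, so $R_\sigma\le R_\iota$. The remaining place in $S$ lies over 2, where $|p(x)|_v=2^{3/2}$ and $|q(z)|_v=2^{7/2}$. The pair $(\frac73p,0)$ is admissible, so $\hat R=7/3$.

Rational sources can also have $\hat R>R_\iota$. The source $(\frac18,\frac28,\frac58)$ yields a fair bit from two letters, because $25+5+2=32$. Here $R_\iota\approx0.770$. The 5-adic place forces $t$ onto the first two letters, and $t=(\frac12,\frac12,0)$ with $\kappa=0$ gives $\hat R=1$. Elias's fixed-length extractor [11] escapes this bound because its outputs are not prefix-free.

### C. Tightness of the Entropy Converse

**Proposition 5.** *Let $p$ be any source. If $\Sigma=\{\iota\}$, then $p$ is algebraic and the optimal average rate is $\mathbb H(q)/\mathbb H(p)$ for every tree-generable $q$. Otherwise, there are tree-generable binary targets along which $\mathbb H(q)\to0$ while the optimal average rate tends to infinity.*

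*Proof:* Suppose $p$ is not algebraic. Choose a transcendence basis among its entries, and a primitive element of $K$ over the field that the basis generates. Move the basis to a nearby algebraically independent tuple. The primitive element is a simple real root of its minimal polynomial, so it moves continuously. This gives an element of $\Sigma\setminus\{\iota\}$. The first claim now follows from Prop. 4.

For the second claim, take $\sigma\neq\iota$. Let $\phi$ indicate whether the type of $c_0$ letters is closer to $p$ than to $\sigma p$. As $c_0\to\infty$, the distributions $q$ and $\sigma q$ concentrate on different letters. Thus $\mathbb H(q)\to0$ and $\mathbb D(q\Vert\sigma q)\to\infty$, and Prop. 1 applies. ∎

### D. Distribution Matching

The second converse of [1] concerns random encoders whose input must be decodable.

**Proposition 6.** *Let $q$ be algebraic and let $p$ be tree-generable from $q$. Over random encoders from $p$ to $q$ on finite trees with zero divergence and zero decoding error, the supremum of $\mathbb E[\ell(D)]/\mathbb E[\ell(Y)]$ is the reciprocal of (5) with $p$ and $q$ exchanged.*

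*Proof:* The decoder $g$ of such an encoder is an exact code from $q$ to $p$. Conversely, an exact code $g$ defines an encoder that draws $Y$ from $q^{\mathcal C}$ conditioned on $g(Y)=D$. Apply Props. 1 and 4. ∎

## V. Generators with Memory

### A. Finitely Many States

In each step, a *finite-state generator* reads one letter, changes its state deterministically, and emits a possibly empty word. It is exact if its output is almost surely infinite and i.i.d. according to $q$. Its rate is $\limsup_m\mathbb E[\tau_m]/m$, where $\tau_m$ is the number of letters read until $m$ letters have been emitted. An exact code used repeatedly is such a generator, and its rate is the average rate of the code.

**Proposition 7.** *Let $p$ be algebraic. An exact finite-state generator for $q$ exists if and only if $q$ has entries in $K$ and $\sigma q$ has positive entries for all $\sigma\in\Sigma$. In that case, the infimum of the rates is given by (5).*

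*Proof:* See Appendix C. ∎

### B. One Counter

A *one-counter generator* also holds a nonnegative integer. In each step, it can test this integer for zero and change it by at most one.

**Proposition 8.** *Let $p$ be algebraic and let $q$ have entries in $K$. Exact one-counter generators for $q$ exist, and the infimum of their rates is $\mathbb H(q)/\mathbb H(p)$.*

*Proof:* The entropy converse holds for any amount of memory [4]. For achievability, we use that $K$ is dense in $\mathbb R^\Sigma$. Choose $\theta\in K$ with $0<\theta<1$ and $\sigma\theta>1$ for all $\sigma\in\Sigma\setminus\{\iota\}$. Put $\beta=\theta/(1+\theta^2)$. Then $0<\sigma\beta<\frac12$ for all $\sigma\in\Sigma$. By Prop. 7, we can sample $(\beta,\beta,1-2\beta)$ with finitely many states and finite expected cost.

Start the counter at 1. Use these samples to move it up, move it down, or abort. The probability of reaching 0 before aborting solves $x=\beta+\beta x^2$, whose roots are $\theta$ and $1/\theta$. It therefore equals $\theta$. After an abort, count down to 0. This produces a $\theta$-coin at finite expected cost.

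For a small rational $\lambda>0$, consider the source

$$p'=p\otimes\bigl(1-\lambda,\ \lambda\theta,\ \lambda(1-\theta)\bigr).$$

Flip the $\lambda$-coins in long blocks as in Appendix C, and flip the $\theta$-coin only when it is needed. A letter of $p'$ then costs $1+o(1)$ letters of $p$ as $\lambda\to0$. The source $p'$ has field $K$, entropy at least $\mathbb H(p)$, and no conjugate other than itself. Prop. 7 applied to $p'$ completes the proof. ∎

Mossel and Peres [12] use random walks to take square roots of an unknown bias. Here the walk selects a root and thereby separates $p$ from its conjugates.

## Appendix: Proofs

We use Pólya's theorem [13]: if a homogeneous polynomial $F$ is positive on the closed probability simplex, then $(\sum_ix_i)^nF$ has positive coefficients for all large $n$. Its use in coin simulation goes back at least to [12].

### A. Proof of Prop. 3

*Step 1: Positivity.* We claim that $a\in A_+$ whenever $a\in A$ and $\sigma a>0$ for all $\sigma\in\Sigma$. Write $a=F(p)$ with an integer polynomial $F$. Let integer polynomials $G_i$ generate the ideal of rational polynomials that vanish at $p$. Their common zeros in the closed simplex are the points $\sigma p$. By compactness, $F+j\sum_iG_i^2$ is positive on the simplex for a large integer $j$. Homogenize with powers of $\sum_ix_i$, apply Pólya's theorem, and evaluate at $p$.

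*Step 2: Passing to a lattice.* Choose an integer $g\ge1$ with $gO\subset A$, and put $\bar A=O[p]$. Then $g\bar A\subset A$. The ring $\bar A/g\bar A$ is finite, because $\bar A$ is a subgroup of a finite-dimensional rational vector space.

In the subring $A/g\bar A$, the ideals generated by $\{u^N:u\in U\}$ decrease with $N$. For $N\ge c$, with $c$ large, they equal one ideal $I$. Comparing $N$ with $2N$ gives $I=I^2$, so $I$ is generated by an idempotent $e$.

Let $\mathfrak b=\sum_uuO$. Comparing valuations gives $\mathfrak b^N=\sum_uu^NO$, and (10) gives $a\in\mathfrak b^N$. The class of $a$ is thus a multiple of $e$ in $\bar A/g\bar A$. It equals $e$ times itself, so it lies in $I$. Hence

$$a=\sum_u\gamma_uu^N+ga',\qquad a'\in\bar A,\tag{11}$$

where the $\gamma_u$ come from a fixed set of representatives of $A/g\bar A$. By Step 1, adding a large multiple of $g$ puts these representatives in $A_+$.

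Since $\sum_xp(x)=1$, every non-archimedean place has $\max_x|p(x)|_v\ge1$. Call it *integral* if equality holds. At an integral place, $B_v\le1$ and $|a'|_v\le\min\{1,B_v^N/|g|_v\}$. Enlarge $c$ so that $B_v^c\le|g|_v$ at the finitely many integral places with $B_v<1$. Then $|a'|_v\le B_v^{N-c}$ at all integral places. At the finitely many other non-archimedean places, $|a'|_v=O(B_v^{N-c})$. Therefore

$$a'\in\mathfrak c\,\mathfrak b^{N-c},\qquad \mathfrak c:=\Bigl(\sum_xp(x)O\Bigr)^j\subset\bar A,$$

for a fixed large $j$.

*Step 3: Extracting digits.* Choose an integer $h\ge1$ with $h\mathfrak b\subset u_0O$. The fractional ideal $h\mathfrak c$ is a lattice in the product $K_\infty$ of the archimedean completions of $K$. Let $\rho$ be its covering radius in the maximum norm, and put $\Delta=|U|\rho$. Consider the conditions

$$b\in\mathfrak c\,\mathfrak b^n,\qquad|b|_v\le C'B_v^n\quad(v\text{ archimedean}),\qquad\sigma b\ge6\Delta B_\sigma^n\quad(\sigma\in\Sigma).\tag{12}$$

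Choose first $C$ and then $C'$ large. By (10) and (11), $b=a'$ satisfies (12) with $n=N-c$. We also take $C'\ge5\Delta B_v/|u_0|_v$ for all archimedean $v$.

Suppose that $b$ satisfies (12) with $n\ge1$. For each archimedean $v$, fix $u(v)\in U$ with $|u(v)|_v=B_v$. Define points $\xi_u\in K_\infty$ coordinatewise.

- For $v\notin\Sigma$, set $\xi_{u,v}=0$ for $u\ne u(v)$. Choose $\xi_{u(v),v}$ so that $\sum_u\xi_{u,v}u^n=b$ at $v$.
- For $\sigma\in\Sigma$, set $\xi_{u,\sigma}=2\rho$ for $u\ne u(\sigma)$. Choose $\xi_{u(\sigma),\sigma}$ so that $\sum_u\xi_{u,\sigma}(\sigma u)^n=\sigma b-4\Delta B_\sigma^n$. By (12), it is at least $2\rho$.

Write $b=\sum_u\eta_u^0u^n$ with $\eta^0_u\in\mathfrak c$. Pick $\eta_u\in\eta_u^0+h\mathfrak c$ within distance $\rho$ of $\xi_u$. The remainder $r=b-\sum_u\eta_uu^n$ lies in $h\mathfrak c\,\mathfrak b^n\subset u_0\mathfrak c\,\mathfrak b^{n-1}$. It satisfies $3\Delta B_\sigma^n\le\sigma r\le5\Delta B_\sigma^n$ on $\Sigma$, and $|r|_v\le\Delta B_v^n$ at the other archimedean places. Since $\sigma u_0\le B_\sigma/2$, the element $r/u_0$ satisfies (12) with $n-1$.

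Iterate down to $n=0$, and take the last element as a digit. All digits lie in the lattice $\mathfrak c$ and have norm at most $C'+\rho$, so they come from a fixed finite set. They are positive on $\Sigma$. Multiplied by $g$, they lie in $A$, and hence in $A_+$ by Step 1. Substituting into (11) proves the proposition. ∎

### B. Proof of Prop. 4

Fix a small $\epsilon>0$. It suffices to approach both rates within $O(\epsilon)$.

*Step 1: Main pairs.* For $\sigma\in\Sigma$, add $\epsilon(\sigma p,\mathbb H(\sigma p))$ to a minimizer of $R_\sigma$. The result $(t^\sigma,\kappa^\sigma)$ is admissible. It has full support, $\kappa^\sigma>0$, and $|t^\sigma|=R_\sigma+\epsilon$. The addition changes $L_{\sigma'}$ by $-\epsilon\,\mathbb D(\sigma p\Vert\sigma'p)$, so

$$L_\sigma(t^\sigma,\kappa^\sigma)=\Phi_\sigma,\qquad L_{\sigma'}(t^\sigma,\kappa^\sigma)<\Phi_{\sigma'}\quad(\sigma'\in\Sigma\setminus\{\sigma\}).\tag{13}$$

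If $\sigma q=q$, then (9) shows that $t^\sigma$ is proportional to $\sigma p$. If $\sigma q\ne q$, then (6) is strict. This follows from (9) when the minimizer is proportional to $\sigma p$, and from strict superadditivity otherwise.

*Step 2: Correction pairs.* For each $v\in S$, we construct a rational pair with $|t|\le\hat R+3\epsilon$ that satisfies (6) and (7) strictly.

For $v=\sigma\in\Sigma$, decrease $\kappa^\sigma$ slightly. By (13), the resulting pair has

$$L_\sigma>\Phi_\sigma-\kappa^\sigma,\qquad L_\sigma>L_\sigma(t^{\sigma'},\kappa^{\sigma'})\quad(\sigma'\in\Sigma\setminus\{\sigma\}).\tag{14}$$

For $v\notin\Sigma$, put $M_v=\max\{\Phi_v,\max_\sigma L_v(t^\sigma,\kappa^\sigma)\}$. Start from a minimizer of $R_v$ or a main pair, chosen so that $L_v\ge M_v$.

- If $v$ is archimedean, then $s=\sum_x|p(x)|_v>1$, because the images of the $p(x)$ sum to one and are not all positive. Let $T(x)=|p(x)|_v/s$. Add $\epsilon(T,\mathbb H(T)-\eta)$, where $0<\eta<\min\{\mathbb H(T),\log s\}$. Then (6) and (7) become strict, and $L_v$ grows by $\epsilon(\log s-\eta)>0$.
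- If $v$ is non-archimedean, set $\kappa=0$. Spread additional mass $\epsilon$ evenly over the set $F_v$ of letters that maximize $|p(x)|_v$. This makes (7) strict. It also makes (6) strict, because $t$ already had at least two positive entries. If $v$ is not integral, then $L_v>M_v$. If $v$ is integral and $t$ has mass outside $F_v$, a small reduction of that mass gives $L_v>M_v$.

We thus have $L_v>M_v$, except possibly when $v$ is integral, $t$ has support $F_v$, and $L_v=M_v=0$. In this *exceptional case*, $F_v\ne\mathcal X$ because $v\in S$. The main pairs then have $L_v<0$, so $\Phi_v=0$ and $|q(z)|_v=1$ for all $z$.

Perturb all pairs to rational ones, preserving the strict inequalities and keeping $\kappa=0$ for non-archimedean $v$. Keep the support $F_v$ in the exceptional case, and make the support full otherwise. Finally, for the pair $(t,\kappa)$ that belongs to $\iota$, which has $\kappa>0$, include $(t,0)$ as well.

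Let $k$ be a common denominator. Let $U$ consist of the numbers $2^{k\kappa}\prod_xp(x)^{kt_x}$ for these pairs. The last pair provides $u_0$, and we obtain $c,C,\Gamma$ from Prop. 3. By construction:

- $k^{-1}\log B_\sigma$ is smaller than $\Phi_\sigma$ and exceeds the right-hand sides of (14);
- $k^{-1}\log B_v>M_v$ for the non-exceptional $v\in S\setminus\Sigma$;
- all remaining places are integral and have $B_v=1$.

*Step 3: Codebook.* Let $0$ and $1$ be letters of $\mathcal Z$, and fix a word $y_0$ with $q(y_0)\le\epsilon$. We next choose $\delta$ small, then $m_0$ large, and then $m$ large. Constants in $O(\delta)$ do not depend on these three parameters. Rounding errors and polynomial factors are absorbed into $2^{O(\delta)\ell}$ for $\ell\ge m_0$.

An output word ends as soon as it equals $y_0$, or has length at least $m_0$ and a type farther than $\delta$ from $q$, or has length $m$. Call a codeword other than $y_0$ *short* if its length is $m_0$, and *long* otherwise. By the strong law of large numbers, the codewords other than $y_0$ of length less than $m$ have total probability tending to zero as $m_0\to\infty$, uniformly in $m$.

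A long codeword $y$ of length $\ell$ has type $q+O(\delta)$. Hence $|q(y)|_v=2^{\ell(\Phi_v+O(\delta))}$ for $v\in S$, and there are at most $2^{\ell(\mathbb H(q)+O(\delta))}$ such codewords.

Let $E_y$ be the preimage of a word $y$ under blockwise application of $\phi$, so that $p(E_y)=q(y)$. Assign $E_y$ to each short codeword $y$. We say that a word lies *below* a set if it has a prefix in that set.

*Step 4: Main words.* Let $y$ be long, with length $\ell$, and put $N=\lfloor\ell/k\rfloor$. For each $\sigma\in\Sigma$, assign to $y$ words with count vector $\ell(t^\sigma+O(\delta))$ until their total probability under $\sigma p$ first reaches

$$\sigma q(y)-2CB_\sigma^N.\tag{15}$$

By Step 2, $B_\sigma^N$ is exponentially smaller than $\sigma q(y)$. One word has probability $2^{\ell(\Phi_\sigma-\kappa^\sigma+O(\delta))}$ under $\sigma p$, which is exponentially smaller than $B_\sigma^N$. The total thus stays below $\sigma q(y)$, and at most $2^{\ell(\kappa^\sigma+O(\delta))}$ words are used.

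If $\sigma q\ne q$, we only *request* words with count vector $\lceil\ell t^\sigma\rceil$. They are selected in Step 6.

If $\sigma q=q$, we select words of length $\lceil\ell|t^\sigma|\rceil$ now. They must be $\sigma$-*typical*, meaning that all prefixes of length at least $\sqrt{m_0}$ have type within $\delta$ of $\sigma p$. Such words for different $\sigma$ are never prefixes of each other. At every length, the atypical words have probability $o(1)$ under $\sigma p$ as $m_0\to\infty$. We treat the codewords in order of increasing length and never select a word below an earlier one.

- For $\ell<m$, select words below $E_{y_01}$. Under $\sigma p$, this set has the fixed probability $q(y_01)$, while the earlier words have probability $o(1)$. A typical word is therefore available.
- For $\ell=m$, avoid $E_{y_00}$ and the sets $E_y$ of the short codewords. For large $m$, all excluded words are no longer than the current ones. Their probability under $\sigma p$ is at most $\sum_{y\ne y_0}q(y)+q(y_00)\le1-q(y_01)$. Again a typical word is available.

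*Step 5: Correction words.* Let $a_\sigma\in A$ be the total $p$-probability of the main words for $y$ and $\sigma$. Put $a=q(y)-\sum_\sigma a_\sigma$. The bound on the number of words gives

$$|a_\sigma|_v\le2^{\ell(L_v(t^\sigma,\kappa^\sigma)+O(\delta))},\qquad v\in S.$$

By (14) and (15), $\sigma a=(2C+o(1))B_\sigma^N$. At a non-exceptional $v\in S\setminus\Sigma$, we have $|a|_v\le2^{\ell(M_v+O(\delta))}\le B_v^N$. At the remaining places, $|a|_v\le1=B_v^N$.

Thus Prop. 3 expands $a$ into terms $\gamma w$. Suppose that $w$ comes from the pairs $(t_i,\kappa_i)$. Then $\gamma w$ is a sum of $O(2^{k\sum_i\kappa_i})$ word probabilities, each with count vector $k\sum_it_i$ plus a bounded nonnegative vector. Request these words for $y$. The words assigned to or requested for $y$ now have total probability exactly $q(y)$.

*Step 6: Serving the requests.* Each requested count vector $\alpha$ satisfies $\alpha\ge n(h)$ for some $h\in E_{y_00}$. For main words this follows from full support. For correction words, one pair occurs at least $(N-c)/|U|$ times in $w$. If its support is full, any $h$ works. If it is exceptional for $v$, then $|p(E_{y_00})|_v=|q(y_00)|_v=1$. So some $h\in E_{y_00}$ has $|p(h)|_v=1$, and this $h$ uses only letters in $F_v$. It remains to choose prefix-free suffixes with count vectors $\alpha-n(h)$.

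We use a Kraft inequality for count vectors (cf. [14]). Let $\mathcal N(\alpha)$ be the number of words with count vector $\alpha$. One such word is a prefix of at most $\mathcal N(\alpha')/\mathcal N(\alpha)$ words with count vector $\alpha'$. Hence greedy selection by increasing length succeeds if the sum of $1/\mathcal N$ over all suffix requests is at most one.

The type class bound gives $\mathcal N(\alpha-n(h))\ge2^{\mathbb H(\alpha)}/\mathrm{poly}(\ell)$. Let $\zeta>0$ be the least slack in (6) among the correction pairs and the main pairs with $\sigma q\ne q$. By superadditivity, one long codeword contributes at most $2^{-\ell(\mathbb H(q)+\zeta-O(\delta))}$ to the sum. The whole sum is therefore at most $\sum_{\ell>m_0}2^{-\ell\zeta/2}\le1$. All requests are served below $E_{y_00}$, which no other assigned word meets.

*Step 7: Rates.* The assigned words form a finite prefix-free set. Complete it to a dictionary of the same depth, and map all new leaves to $y_0$. Then (2) holds for every $y\ne y_0$, and hence also for $y_0$.

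The depth is at most $(\hat R+3\epsilon)m+O(1)$, and $\mathbb E[\ell(Y)]\ge(1-2\epsilon)m$. By (15), with probability at least $1-3\epsilon$, the word $D$ is a main word for $\iota$ and a codeword of length $m$. It then has length $\lceil(R_\iota+\epsilon)m\rceil$. The peak rate is thus at most $\hat R+O(\epsilon)$, and the average rate is at most $R_\iota+O(\epsilon)$. ∎

### C. Proof of Prop. 7

*Converse.* Fix $m$, and add the first $m$ output letters to the state. The reachable states form a finite absorbing Markov chain, with the same transition graph under $p$ and $\sigma p$. The absorption probabilities solve a linear system over $A$ that is nonsingular in both cases.

By Cramer's rule, $q$ has entries in $K$, and under $\sigma p$ the first $m$ output letters have distribution $(\sigma q)^m$. In particular, $\sigma q$ is positive. Since $\mathbb E[\tau_m]<\infty$, Wald's identity replaces (4) in the proof of Prop. 1. This gives $\mathbb E[\tau_m]\ge mR_\iota$.

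*Achievability.* We first generate one letter of $q$ with the help of a fair die. Choose rational polynomials $F_z$ with $F_z(p)=q(z)$ and $\sum_zF_z=1$. By the Stone–Weierstrass theorem, the rational polynomials that vanish at $p$ are dense among the continuous functions on the simplex that vanish at all $\sigma p$. Some continuous map from the simplex to the strictly positive distributions sends each $\sigma p$ to $\sigma q$. By approximating it, we can make all $F_z$ positive on the simplex while keeping both identities.

Pólya's theorem now gives $F_z=\sum_{|\alpha|=n}c_{z,\alpha}x^\alpha$ on the simplex, with rational $c_{z,\alpha}\ge0$ and $\sum_zc_{z,\alpha}=\mathcal N(\alpha)$. Let $J\ge4$ be a common denominator. There are $J\mathcal N(\alpha)$ equiprobable pairs of a word with count vector $\alpha$ and a roll of a fair $J$-sided die. Assigning $Jc_{z,\alpha}$ of them to $z$ generates $q$.

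Next, we obtain the die in bounded time from the source $b=(1-2J^{-j},J^{-j},J^{-j})$. Put $V=J^j-2$ and take words of length $n'\ge JV$. After scaling by $J^{jn'}$, their probabilities are powers $V^i$. Place the words, heaviest first, into $J$ bins of capacity $J^{jn'-1}$. When a word of weight $V^i>1$ is placed, at least $n'$ words of weight $V^{i-1}$ remain. The free capacity is then at least $JV^i$, so some bin has room. The words of weight one fill the bins exactly.

Thus $q$ is tree-generable from $p\otimes b$. This source has the same field, the same set $\Sigma$, and the same divergences to its conjugates as $p$, and its entropy is larger. Prop. 4 provides a code for it with average rate at most $R_\iota+\epsilon$.

Finally, we produce $b$ from separate letters of $p$. Von Neumann's procedure [15] gives fair bits at constant expected cost. The Knuth–Yao generator [3] turns them into a block of $n''$ letters of $b$, using fewer than $n''\mathbb H(b)+2$ bits on average. It has finitely many states because $b$ is rational. Since $\mathbb H(b)\to0$ as $j\to\infty$, a letter of $p\otimes b$ costs $1+o(1)$ letters of $p$ for large $j$ and $n''$. By Wald's identity, the composed finite-state generator has rate at most $(1+o(1))(R_\iota+\epsilon)$. ∎
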